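# A square-root law for the error probability in character recognition

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper studies how the error probability of a recognition system depends on the size of its alphabet. Let the characters be $\Theta_1,\dots,\Theta_m$, $m\ge2$, with prior probabilities $p_1,\dots,p_m$. The features $X_1,\dots,X_n$ are assumed throughout to be independent given the character. Under $\Theta_i$, the feature $X_k$ has pdf $f_{ik}$ with respect to some $\sigma$-finite measure, so the joint pdf is $f_i(x)=\prod_k f_{ik}(x_k)$. A Bayes decision function selects an index $J(x)$ maximizing $\pi_i(x)=p_if_i(x)$. Its error probability is

$$P_e=\int\sum_{i\ne J(x)}\min\big(\pi_i(x),\pi_{J(x)}(x)\big).\tag{1}$$

Suppose that each feature separates each pair of characters:

$$\int|f_{ik}-f_{jk}|\ge2\delta_k\qquad(i\ne j,\ k=1,\dots,n).\tag{2}$$

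Unless stated otherwise, $0<\delta_k<1$. We put

$$\beta_k=\sqrt{1-\delta_k^2},\qquad B=\prod_k\beta_k,\qquad D=\sum_k\delta_k^2 .$$

For $\delta_k=\delta$, Chu and Chueh ([3], Theorem 5) used majority decisions to obtain $P_e\le\binom m2\Delta$ for large $n$. Here $\Delta$ is a normal tail probability with exponential order $\exp(-n\delta^2/(8-2\delta^2))$. The Bhattacharyya bound [5], summed over pairs [8], gives the better estimate

$$P_e\le B\sum_{i<j}\sqrt{p_ip_j}\le\frac{m-1}{2}\,B.\tag{3}$$

The exponential rate of $B$ is best possible, even for two characters [11]. Later work has treated the two-character problem under (2) [1, 6] and the reduction of many hypotheses to pairs [2, 9, 12]. The pairwise reductions retain a factor of order $m$, and we know of no published bound under (2) that keeps $B$ and lowers this order. Gallager's bound [4] has fractional powers of $m$, but it concerns an average over random codes, whereas here the pdfs are given.

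We show that the correct power of $m$ is $1/2$. The results are as follows.

(a) If (2) holds and all $\delta_k\le d<1$, then for all $m$, $n$ and prior probabilities,

$$P_e\le C(d)\sqrt m\,\prod_{k=1}^n\sqrt{1-\delta_k^2}.\tag{4}$$

Without the restriction $\delta_k\le d$, we have $P_e\le C\sqrt m\,e^{-D/2}$.

(b) If $\delta_k=\delta\le d<1$ and $n\delta^2\ge100(\log m)^2$, the largest error probability permitted by (2) is

$$\frac{\sqrt m\,(1-\delta^2)^{n/2}}{\delta\sqrt n},$$

up to factors depending only on $d$.

(c) For every fixed common value $\delta\in(0,1)$ of the $\delta_k$, the power $1/2$ of $m$ in (4) cannot be lowered, even when the characters are equally likely.

Here and below, $C$ and $c$ are positive absolute constants, and $C(d)$ and $c(d)$ depend only on $d$. Their values may change from line to line. The constants in our upper bounds are very large, so the results concern orders of magnitude and do not replace (3) for numerical work with small alphabets.

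Section 2 treats two and five characters and shows that few pairs can be nearly as hard to distinguish as (2) allows. Section 3 handles the other pairs by an elimination procedure and proves (a). Section 4 gives applications, together with the examples needed for (b) and (c).

## 2. Two special cases

In this section $0<\delta<1$, and

$$\beta=\sqrt{1-\delta^2},\qquad \rho=\frac{1+\delta}{1-\delta},\qquad \eta=\frac1{4608}.$$

We call two pdfs $f,g$ *$\delta$-separated* if $\int|f-g|\ge2\delta$. Their *affinity* is $\gamma=\int\sqrt{fg}$.

We begin with two characters. The first inequality below is classical [5]. The second says that near equality in the first forces the likelihood ratio to lie essentially between $1/\rho$ and $\rho$.

**Theorem 1.** *Let $f,g$ be $\delta$-separated, and put $M=\max(f,g)$, $N=\min(f,g)$. Then $\gamma\le\beta$ and*

$$\Big(\int(M-\rho N)_+\Big)^2\le32\,(1-\gamma/\beta).$$

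*Proof.* We have $\int M=1+t$ and $\int N=1-t$ for some $t\ge\delta$. Since $\rho\ge1$ and $\sqrt\rho=(1+\delta)/\beta$,

$$\int\big(\sqrt M-\sqrt{\rho N}\big)^2=1+t+\rho(1-t)-2\sqrt\rho\,\gamma\le2(1+\delta)(1-\gamma/\beta).$$

This gives $\gamma\le\beta$. Also $(M-\rho N)_+\le2\sqrt M\,|\sqrt M-\sqrt{\rho N}|$ and $\int M\le2$. The second assertion follows from the Cauchy–Schwarz inequality. ∎

When the $\delta_k$ are equal, the Bhattacharyya bound can be sharpened by a factor of order $1/(\delta\sqrt n)$. Such factors are familiar for a fixed pair of identically distributed sequences (see, for example, [2]). We need a version that is uniform under (2).

We use the Kolmogorov–Rogozin inequality [10]. It states that if the $Y_k$ are independent and $Y_k$ lies in any closed interval of length $h$ with probability at most $1-q_k$, then $\sum Y_k$ lies in any such interval with probability at most $C(\sum q_k)^{-1/2}$.

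**Theorem 2.** *If (2) holds with $\delta_k=\delta$ and $n\ge2$, then for $i\ne j$,*

$$\int\min(\pi_i,\pi_j)\le C\sqrt{p_ip_j}\;\frac{\beta^n}{\delta\sqrt n}.$$

*Proof.* We may assume $p_ip_j>0$. Replace $X_k$ by the indicator of $\{f_{ik}>f_{jk}\}$. This can only increase the integral.

Write the probabilities that the indicator equals 1 under $\Theta_i$ and $\Theta_j$ as $\sin^2s$ and $\sin^2t$, with $0\le t<s\le\pi/2$. Then $\sin(s+t)\sin(s-t)\ge\delta$. The new affinity is $g_k=\cos(s-t)$. We may assume $g_k>0$, since otherwise the integral vanishes. Put $r_k=\cos(s+t)/g_k$. Then $\delta^2\le(1-g_k^2)(1-r_k^2g_k^2)$, so $1-g_k^2\ge\delta^2(1+r_k^2g_k^2)$. That is,

$$g_k\le\beta\,(1+\delta^2r_k^2)^{-1/2}.$$

Now let the indicators be independent, with the $k$th taking the values 0 and 1 with probabilities $\cos s\cos t/g_k=(1+r_k)/2$ and $\sin s\sin t/g_k=(1-r_k)/2$. Let $Z$ be the sum of their log likelihood ratios, $\Theta_i$ against $\Theta_j$. The integral for the indicators equals

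$$\sqrt{p_ip_j}\,\Big(\prod_kg_k\Big)\,\mathbb E\exp\big(-\tfrac12|Z+\log(p_i/p_j)|\big).$$

If $|r_k|\ge1/2$ for at least $n/2$ indices, then

$$\prod g_k\le\beta^n(1+\delta^2/4)^{-n/4}\le\beta^n(1+n\delta^2/8)^{-1/2},$$

which suffices. Otherwise, at least $n/2$ summands of $Z$ take each of two values with probability at least $1/4$. These values differ by at least $4\delta$, because $\log(u/(1-u))$ has derivative at least 4. Hence $Z$ lies in any interval of length $\delta$ with probability at most $C/\sqrt n$. Summing over consecutive intervals bounds the expectation by $C/(\delta\sqrt n)$. ∎

We next consider five characters.

**Theorem 3.** *Let $a,b,g_1,g_2,g_3$ be pairwise $\delta$-separated pdfs. At least one of the six pairs $(a,g_r)$, $(b,g_r)$ has affinity at most $\beta(1-\eta\delta^2)$.*

*Proof.* Let $E(x)$ be the largest of the six functions $(M-\rho N)_+$ belonging to these pairs. For $f=a$ or $b$ and every $r$, we have $f/\rho-E\le g_r\le\rho f+E$. Therefore

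$$\tfrac12\sum_{r<s}|g_r-g_s|=\max_r g_r-\min_r g_r\le\rho\min(a,b)-\rho^{-1}\max(a,b)+2E.$$

Integration gives

$$3\delta\le\rho(1-\delta)-\rho^{-1}(1+\delta)+2\int E=2\delta+2\int E.$$

Thus $\int E\ge\delta/2$, and one of the six functions has integral at least $\delta/12$. For that pair, Theorem 1 gives $1-\gamma/\beta\ge\delta^2/(32\cdot144)=\eta\delta^2$. ∎

**Definition 1.** Assume (2). For a pair $\{i,j\}$, let $\chi_k=1$ if $\int\sqrt{f_{ik}f_{jk}}\le\beta_k(1-\eta\delta_k^2)$, and let $\chi_k=0$ otherwise. The pair is *distant* if $\sum_k\chi_k\delta_k^2\ge D/6$, and *close* otherwise.

**Corollary.** *Under (2),*

$$\sum_{\{i,j\}\ \mathrm{close}}\sqrt{p_ip_j}\le\sqrt m.\tag{5}$$

*Proof.* We count common neighbors, as in [7]. Suppose that two characters were both close to three others. By Theorem 3, for every $k$ one of the six pairs has $\chi_k=1$. The six sums $\sum_k\chi_k\delta_k^2$ would then total at least $D$, although each is less than $D/6$.

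Let $H$ be the adjacency matrix of the close pairs. We have just shown that the off-diagonal entries of $H^2$ are at most 2. Its diagonal entries are at most $m-1$. Its row sums are therefore at most $3m$, and $\|H\|\le\sqrt{3m}$. Since $(\sqrt{p_i})$ is a unit vector, the sum in (5) is at most $\frac12\sqrt{3m}$. ∎

## 3. Elimination in random order

The distant pairs are too numerous to be bounded one at a time. We shall give the characters weights, update the weights feature by feature, and remove a character when its weight becomes too large a share of the total. The procedure serves only to analyze the Bayes decision function.

The following theorem supplies the update. The integral in (6) is modeled on Gallager's function [4] with parameter $1/2$. The proof uses the classical expression of Gini's mean difference through ranks.

**Theorem 4.** *Let $g_1,\dots,g_r$ be positive, pairwise $\delta$-separated pdfs, where $0<\delta<1$. Let $0<\mu_i\le\theta$ and $\sum\mu_i=1$. There are functions $G_i\ge1$, jointly measurable in $\mu$ and $x$, such that*

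$$\int\Big(\sum_i\mu_i\,g_i^{2/3}G_i\Big)^{3/2}\le\beta+\frac{\theta\delta^2}{\beta}\tag{6}$$

*and, for all $i,j$,*

$$G_iG_j\ge\frac4{9\rho}\Big(\frac{g_i}{g_j}\Big)^{1/3}.\tag{7}$$

*Proof.* At each $x$, rank the indices by increasing $g_i(x)$, breaking ties by subscript. Let $v_i$ be the $\mu$-weight of the indices below $i$, minus that of the indices above $i$. Put

$$w_i=\frac{1-\delta v_i}{\beta},\qquad q=\sum_i\mu_iw_ig_i .$$

The intervals $[v_i-\mu_i,v_i+\mu_i]$ partition $[-1,1]$, apart from their endpoints. By convexity,

$$\sum_i\mu_iw_i^{-2}\le\frac{\beta^2}{2}\int_{-1}^1\frac{dv}{(1-\delta v)^2}=1.$$

Moreover, $\sum_i\mu_iv_ig_i=\sum_{i<j}\mu_i\mu_j|g_i-g_j|$. The integral of this function is at least $\delta(1-\sum\mu_i^2)\ge\delta(1-\theta)$. Hence

$$\int q\le\frac{1-\delta^2(1-\theta)}{\beta}=\beta+\frac{\theta\delta^2}{\beta}.$$

Define $u_i=w_i(g_i/q)^{1/3}$ and $G_i=(2u_i+u_i^{-2})/3$. The arithmetic–geometric mean inequality gives $G_i\ge1$. We have

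$$\sum_i\mu_ig_i^{2/3}G_i=\tfrac23q^{-1/3}\sum_i\mu_iw_ig_i+\tfrac13q^{2/3}\sum_i\mu_iw_i^{-2}\le q^{2/3},$$

which proves (6).

Finally, $2u+u^{-2}\ge2/u$ for all $u>0$. This is clear for $u\le1/2$, and for $u\ge1/2$ the left side is at least $1+u^{-2}\ge 2/u$. Thus $G_iG_j\ge\frac49u_i/u_j$. Since $w_i/w_j\ge1/\rho$, (7) follows. ∎

Because the features are independent, we may read them in any order. We choose the order at random and use the following standard type of maximal inequality. The martingale in its proof is the one used for sampling without replacement in [13].

**Theorem 5.** *Let $t_1,\dots,t_n$ be real numbers with mean $\bar t$ and mean square at most $V$. Let $T_1,\dots,T_n$ be a uniformly random rearrangement of them. For $\varepsilon,A>0$,*

$$\Pr\Big\{\Big|\sum_{k\le l}(T_k-\bar t)\Big|>\varepsilon Vl+A\ \text{ for some } l\Big\}\le\frac{16}{\varepsilon A}.$$

*Proof.* We may assume $V>0$. By exchangeability, the averages $M_l=l^{-1}\sum_{k\le l}(T_k-\bar t)$ form a martingale as $l$ decreases from $n$ to 1. Also $\mathbb EM_l^2\le V/l$.

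Let $h\le n$ be one of $1,2,4,\dots$. A violation with $h\le l<2h$ implies $|M_l|>(\varepsilon Vh+A)/(2h)$. By Doob's inequality, its probability is at most

$$\frac{4Vh}{(\varepsilon Vh+A)^2}\le\frac4{\varepsilon A}\min(u,1/u),\qquad u=\frac{\varepsilon Vh}{A}.$$

The sum of $\min(u,1/u)$ over these values of $h$ is at most 4. ∎

We can now prove the main result.

**Theorem 6.** *Suppose that the features are independent given the character and satisfy (2) with $0<\delta_k\le d<1$. Then, for all $m$, $n$ and prior probabilities, $P_e\le C(d)\sqrt m\,B$.*

*Proof.* **Step 1. Reductions.** We may assume that all pdfs are positive. To see this, replace $f_{ik}$ by $(1-s)f_{ik}+s\,m^{-1}\sum_jf_{jk}$ and discard the set on which all $f_{jk}$ vanish. This changes $P_e$ by at most $ns$ and replaces $\delta_k$ by $(1-s)\delta_k$. We may then let $s\to0$.

We may also assume $p_i\ge1/(2m)$. Indeed, the error probability under $(p_i)$ is at most twice that under $((p_i+1/m)/2)$.

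By Theorem 1 and independence, $\int\min(\pi_i,\pi_j)\le\sqrt{p_ip_j}\,B$. Hence, by (5), the close pairs contribute at most $\sqrt m\,B$ to (1). It remains to bound the contribution $Q$ of the distant pairs.

**Step 2. Constants.** Put $\beta_*=\sqrt{1-d^2}$ and

$$\xi=\frac{\eta\beta_*}{48},\qquad K=\max\Big\{3\log\frac{9(1+d)}{4(1-d)},\ 2\log\frac{4e}{\xi}\Big\},$$

$$\varepsilon=\min\Big\{\frac1{2K^2},\frac\xi{16}\Big\},\qquad A=\frac{96}{\varepsilon}.$$

These numbers depend only on $d$. For a pair $i\ne j$, define

$$z_k=\log\frac{f_{ik}(x_k)}{f_{jk}(x_k)},\qquad c_k=\max(-K,\min(z_k,K)),\qquad y_k=|z_k-c_k|=(|z_k|-K)_+ .$$

We claim that

$$\exp(y_k/3+\varepsilon c_k^2)\le1+\xi\big(\cosh(z_k/2)-1\big).$$

If $|z_k|\le K$, the left side is at most $1+2\varepsilon z_k^2\le1+\xi z_k^2/8$, which suffices. If $|z_k|>K$, it is at most

$$e^{1+(|z_k|-K)/2}\le\tfrac\xi4e^{|z_k|/2}\le\xi\big(\cosh(z_k/2)-1\big),$$

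because $K>3$. This proves the claim.

Multiply the claimed inequality by $\sqrt{f_{ik}f_{jk}}$ and integrate. The right side becomes $(1-\xi)\gamma+\xi$, where the affinity $\gamma$ is at most $\beta_k(1-\eta\chi_k\delta_k^2)$. Using $1-\beta_k\le\delta_k^2$, $\beta_k\ge\beta_*$ and $\xi\le1/2$, we obtain

$$\int\sqrt{f_{ik}f_{jk}}\;e^{y_k/3+\varepsilon c_k^2}\le\beta_k\exp\Big(\frac{\eta\delta_k^2}{48}-\frac{\eta\chi_k\delta_k^2}{2}\Big).\tag{8}$$

**Step 3. Good orders.** Given an order of the features, number them in that order and put $R_\tau=\sum_{k>\tau}\delta_k^2$. Call the order *good* for a distant pair and a point $x$ if, for $0\le\tau\le n$,

$$\Big|\sum_{k>\tau}c_k-\frac{n-\tau}{n}\sum_{k=1}^nc_k\Big|\le2\varepsilon\sum_{k>\tau}c_k^2+2A,\tag{9}$$

$$\sum_{k>\tau}\chi_k\delta_k^2\ge\frac{R_\tau}{12}-A.\tag{10}$$

Both conditions are symmetric in $i$ and $j$, and (10) does not involve $x$.

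For a fixed distant pair and a fixed $x$, at least half of the orders are good. To see this, apply Theorem 5 to three sequences, reading them from the end. Each application fails with probability at most $1/6$.

- For $(c_k)$, take $V=n^{-1}\sum c_k^2$. The left side of (9) is then at most $\varepsilon V(n-\tau)+A$.
- The sequence $(c_k^2)$ has mean $V$ and mean square at most $K^2V$. Since $\varepsilon K^2\le1/2$, we get $\sum_{k>\tau}c_k^2\ge V(n-\tau)/2-A$. Together with the preceding bound, this gives (9).
- The sequence $((\chi_k-\frac1{12})\delta_k^2)$ has mean at least $D/(12n)$ and mean square at most $D/n$. Since $\varepsilon\le1/12$, we get (10).

For an order $\sigma$, let $Q_\sigma$ be the part of (1) in which $\{i,J(x)\}$ is distant and $\sigma$ is good for this pair and $x$. Then $Q$ is at most twice the average of $Q_\sigma$. From now on we fix $\sigma$ and bound $Q_\sigma$.

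**Step 4. Elimination.** Put $\theta_\tau=\exp(-\eta R_\tau/24)$. Initially all characters are present, with weights $W_i=p_i$. The letter $S$ always denotes the current total weight of the characters present. At stage $\tau=0,\dots,n-1$, perform two operations.

(i) As long as a character $j$ with $W_j>\theta_\tau S$ is present, remove the one with the smallest subscript and recompute $S$.

(ii) If any characters remain, apply Theorem 4 to their pdfs $f_{i,\tau+1}$, with $\mu_i=W_i/S$, $\theta=\theta_\tau$ and $\delta=\delta_{\tau+1}$. Multiply each $W_i$ by $f_{i,\tau+1}^{2/3}G_i$, evaluated at $x_{\tau+1}$.

Let $\Delta_\tau$ be the total decrease of $S^{3/2}$ in operation (i). It depends only on $x_1,\dots,x_\tau$. Let $S_\tau$ be the total weight at the beginning of stage $\tau$, and let $S_n$ be the final total. Each of these functions will be integrated over the variables read up to its stage. By (6),

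$$\int S_{\tau+1}^{3/2}\le b_{\tau+1}\Big(\int S_\tau^{3/2}-\int\Delta_\tau\Big),\qquad b_k=\beta_k+\frac{\theta_{k-1}\delta_k^2}{\beta_k}.$$

We have $S_0=1$, $b_k\ge\beta_k$ and

$$\sum_k\theta_{k-1}\delta_k^2\le\int_0^\infty e^{-\eta t/24}\,dt=\frac{24}\eta.$$

Iteration therefore gives

$$\int S_n^{3/2}+\sum_{\tau=0}^{n-1}\Big(\prod_{k>\tau}\beta_k\Big)\int\Delta_\tau\le\prod_kb_k\le B\exp\frac{24}{\eta\beta_*^2}.\tag{11}$$

A character that is never removed has final weight $W_i\ge p_if_i^{2/3}$. Hence $\pi_i\le\sqrt{2m}\,W_i^{3/2}$. All such characters together contribute at most

$$\sqrt{2m}\int S_n^{3/2}\tag{12}$$

to $Q_\sigma$.

**Step 5. Pairs with a removed member.** Every other term of $Q_\sigma$ belongs to a pair with at least one removed member. For a given $x$, each unordered pair occurs at most once. Name the pair so that $j$ is removed first, at stage $\tau$, while $i$ is still present. Let $W_i,W_j$ be their weights at that moment.

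By (7), its counterpart with $i$ and $j$ interchanged, and $G_i,G_j\ge1$, the update for feature $k$ satisfies $G_iG_j\ge e^{y_k/3}$. Thus $G_j^{1/2}G_i\ge e^{y_k/6}$, and

$$W_j^{1/2}W_i\ge p_j^{1/2}p_i\prod_{k\le\tau}\sqrt{f_{ik}f_{jk}}\;e^{(z_k+y_k)/6}.\tag{13}$$

Write

$$Z=\sum_{k=1}^nz_k,\qquad Y=\sum_{k=1}^ny_k,\qquad Y'=\sum_{k>\tau}y_k,\qquad\lambda=\log\frac{p_i}{p_j},$$

and let $F$ be the right side of (9). Since the order is good,

$$\sum_{k>\tau}z_k\le\Big(\sum_{k=1}^nc_k\Big)_++F+Y'\le Z_++Y+F+Y'.$$

It follows that

$$\sum_{k\le\tau}(z_k+y_k)\ge-(-Z)_+-2Y'-F\ge-|Z+\lambda|-\lambda_+-2Y'-F.\tag{14}$$

Now $\min(\pi_i,\pi_j)=\sqrt{\pi_i\pi_j}\,e^{-|Z+\lambda|/2}$. Also

$$p_i^{-1/2}e^{\lambda_+/6}\le p_i^{-1/2}e^{\lambda_+/2}=\min(p_i,p_j)^{-1/2}\le\sqrt{2m}.$$

Combining these facts with (13) and (14), we find

$$\min(\pi_i,\pi_j)\le\sqrt{2m}\,e^{A}\,W_j^{1/2}W_i\prod_{k>\tau}\sqrt{f_{ik}f_{jk}}\;e^{y_k/3+\varepsilon c_k^2}.\tag{15}$$

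The weights in (15), and the event that $j$ is removed at stage $\tau$ with $i$ present, depend only on $x_1,\dots,x_\tau$. For each distant pair satisfying (10), we now drop all restrictions on $x_{\tau+1},\dots,x_n$ and integrate the right side of (15) over these variables. By (8) and (10), the integral of the product is at most

$$\Big(\prod_{k>\tau}\beta_k\Big)\exp\Big(-\frac{\eta R_\tau}{48}+\frac{\eta A}{2}\Big)\le e^A\,\theta_\tau^{1/2}\prod_{k>\tau}\beta_k .$$

Next sum over the characters $i$ present when $j$ is removed. If $S$ is the total weight just before this removal, then $\theta_\tau S<W_j$. Hence

$$\theta_\tau^{1/2}W_j^{1/2}\sum_iW_i\le W_jS^{1/2}\le S^{3/2}-(S-W_j)^{3/2}.$$

The last expression, summed over the removals at stage $\tau$, equals $\Delta_\tau$. The terms considered in this step therefore contribute at most

$$\sqrt{2m}\,e^{2A}\sum_{\tau=0}^{n-1}\Big(\prod_{k>\tau}\beta_k\Big)\int\Delta_\tau .$$

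Adding (12) and using (11), we conclude that

$$Q_\sigma\le\sqrt{2m}\,B\exp\Big(2A+\frac{24}{\eta\beta_*^2}\Big).$$

Together with Steps 1 and 3, this proves the theorem. ∎

**Corollary.** *If the features are independent given the character and (2) holds with $0\le\delta_k\le1$, then $P_e\le C\sqrt m\,e^{-D/2}$ for an absolute constant $C$.*

*Proof.* The case $D=0$ is trivial. Otherwise, discard the features with $\delta_k=0$, replace $\delta_k$ by $\min(\delta_k,4/5)$, and apply Theorem 6 with $d=4/5$. For $\delta_k\le4/5$, use $\sqrt{1-\delta_k^2}\le e^{-\delta_k^2/2}$. For $\delta_k>4/5$, use $3/5<e^{-1/2}\le e^{-\delta_k^2/2}$. ∎

## 4. Applications and examples

From now on $\beta$ and $\rho$ are as in Section 2. Let $P^*(m,n,\delta)$ be the supremum of $P_e$ over all prior probabilities and all systems of $n$ independent features satisfying (2) with $\delta_k=\delta$.

**Theorem 7.** *If $m\ge2$, $0<\delta\le d<1$ and $n\delta^2\ge100(\log m)^2$, then*

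$$c(d)\,\frac{\sqrt m\,\beta^n}{\delta\sqrt n}\le P^*(m,n,\delta)\le C\,\frac{\sqrt m\,\beta^n}{\delta\sqrt n}.$$

*Proof.* Here $D=n\delta^2$. By Theorem 2 and (5), the close pairs contribute at most $C\sqrt m\,\beta^n/\sqrt D$ to (1).

A distant pair has $\int\sqrt{f_if_j}\le\beta^ne^{-\eta D/6}$. All distant pairs therefore contribute at most $m\beta^ne^{-\eta D/6}$. Since $\sqrt m\le e^{\sqrt D/20}$, the quantity $\sqrt{mD}\,e^{-\eta D/6}$ is bounded by an absolute constant. This proves the upper bound.

The lower bound is proved in Example (a) below. ∎

We note two consequences for the design of recognition systems.

**(a) Size of the Alphabet.** In the range of Theorem 7, $P^*(m,n,\delta)$ and $\sqrt m\,P^*(2,n,\delta)$ agree up to factors depending only on $d$. Thus $\sqrt m$ is the true order of the multiplier that appears as $\binom m2$ in [3].

Taking $n=\lceil100(\log m)^2/\delta^2\rceil$ also shows that the factor $\sqrt m$ in (4) cannot be replaced by one of smaller order than $\sqrt m/\log m$. We do not determine whether a logarithmic improvement of (4) is possible.

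**(b) Number of Features.** By the Corollary to Theorem 6, an error level $\alpha\in(0,1)$ is guaranteed as soon as

$$\sum_k\delta_k^2\ge\log m+2\log(1/\alpha)+C.$$

The corresponding condition from (3) has $2\log m$ in place of $\log m$.

For very small $\alpha$ the requirement can be determined more precisely. Let $\delta\le d$ and $\log(1/\alpha)\ge C(d)(\log m)^2$, with $C(d)$ sufficiently large. The least $n$ with $P^*(m,n,\delta)\le\alpha$ is

$$n=\frac{\log m+2\log(1/\alpha)-\log\log(1/\alpha)+O(1)}{-\log(1-\delta^2)},$$

where the $O(1)$ term is bounded in terms of $d$ only. Indeed, $P^*$ is nonincreasing in $n$, and for $n$ of this size $n\delta^2$ is comparable to $\log(1/\alpha)$. The formula follows by taking logarithms in Theorem 7.

The following examples give the lower bounds.

**Example (a). Binomial Distributions.** Let each feature consist of $m-1$ independent binary digits, and put $\kappa=(1-\delta)/2$. Under $\Theta_m$, every digit equals 1 with probability $\kappa$. Under $\Theta_j$, $j<m$, the $j$th digit equals 1 with probability $1-\kappa$, and the other digits are unchanged. Then

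$$\tfrac12\int|f_{jk}-f_{mk}|=1-2\kappa=\delta,\qquad\tfrac12\int|f_{ik}-f_{jk}|=(1-\kappa)^2-\kappa^2=\delta$$

for distinct $i,j<m$. Thus (2) holds. Take $p_m=1/2$ and $p_j=1/(2(m-1))$ for $j<m$.

Let $N$ be the number of features whose $j$th digit is 1. Then $f_j/f_m=\rho^{2N-n}$. If $\Theta_j$ is the true character, an error occurs whenever $\rho^{2N-n}<m-1$. Under $\Theta_j$,

$$\Pr(N=l)=\binom nl2^{-n}\,\beta^n\rho^{\,l-n/2}.$$

Consider the $\lceil1/\delta\rceil$ largest integers $l$ with $\rho^{2l-n}<m-1$. Since $2\delta\le\log\rho\le2\delta/(1-d^2)$, each of them satisfies

$$\rho^{\,l-n/2}\ge\sqrt{m-1}\,\rho^{-2/\delta}\ge\sqrt{m-1}\,e^{-4/(1-d^2)},\qquad-\frac2\delta\le l-\frac n2\le\frac{\log m}{4\delta}.$$

The assumption $n\delta^2\ge100(\log m)^2$ now gives $|l-n/2|\le\sqrt n/3$. By Stirling's formula, $\binom nl2^{-n}\ge c/\sqrt n$. Summing over these $l$ and over $j<m$, we obtain

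$$P_e\ge c(d)\,\frac{\sqrt m\,\beta^n}{\delta\sqrt n}.$$

This completes the proof of Theorem 7.

**Example (b). Equally Likely Characters.** Example (a) gives one character a large prior probability. We now show that the power $1/2$ is needed even when $p_i=1/m$. The calculation is a change of measure of the kind used for sphere-packing bounds [14].

Fix $\delta\in(0,1)$. With respect to the uniform distribution on $[-1,1]$, define

$$q(v)=\frac{\beta^2}{(1-\delta v)^2},\qquad L(v)=\beta q(v)^{3/2}=\frac{\beta^4}{(1-\delta v)^3}.$$

Direct integration shows that both are pdfs. Since $(1-\delta v)L=\beta^2q$, we have $\mathbb E[vL(v)]=\delta$ for uniform $v$. As $L$ is increasing, independent uniform $v,v'$ satisfy

$$\mathbb E|L(v)-L(v')|=2\,\mathbb E[vL(v)]=2\delta .$$

Let each feature have $m$ independent coordinates in $[-1,1]$. Under $\Theta_i$, the $i$th coordinate has pdf $L$ and the others are uniform. By the last identity, (2) holds with equality and $\delta_k=\delta$.

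Let $T_i$ be the sum of $\log q$ over the $i$th coordinates of the $n$ features. The Bayes decision maximizes $T_i$, and the $T_i$ are independent given the character. Put $I=\mathbb E[q\log q]>0$.

If the $i$th coordinates were drawn from $q$, the central limit theorem would give each of the events

$$E_-=\{nI-\sqrt n\le T_i<nI\},\qquad E_+=\{nI\le T_i\le nI+\sqrt n\}$$

a probability at least $a$, for some $a=a(\delta)>0$ and all large $n$. Relative to this law, the law of these coordinates has density $\beta^ne^{T_i/2}$ when $\Theta_i$ is true, and density $e^{-T_i}$ when it is not. Hence $E_-$ has probability at least $a\beta^ne^{(nI-\sqrt n)/2}$ for the true character, and $E_+$ has probability at least $ae^{-nI-\sqrt n}$ for each of the others.

Choose $m=1+\lceil e^{nI+\sqrt n}\rceil$. Then $E_+$ occurs for some false character with probability at least $1-e^{-a}$. If $E_-$ also occurs for the true character, the decision is wrong. By independence,

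$$P_e\ge a(1-e^{-a})\,\beta^ne^{(nI-\sqrt n)/2}=m^{1/2-o(1)}\,\beta^n\qquad(n\to\infty).$$

This proves statement (c) of the Introduction.

The table summarizes the results for a common separation $\delta\le d<1$.

**Table: Upper bounds and worst-case error probability**

| Source | Expression | Range |
|---|---|---|
| Chu and Chueh [3] | $\binom m2\exp\big(-\frac{n\delta^2}{8-2\delta^2}+o(n)\big)$ | large odd $n$ |
| Pairwise bound (3) | $\frac{m-1}2(1-\delta^2)^{n/2}$ | all $m,n$ |
| Theorem 6 | $C(d)\sqrt m\,(1-\delta^2)^{n/2}$ | all $m,n$ |
| Theorem 7 (exact order) | $\sqrt m\,(1-\delta^2)^{n/2}/(\delta\sqrt n)$ | $n\delta^2\ge100(\log m)^2$ |
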